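# The Cut-Set Bound Is Tight within a Factor of Two for Non-Malicious Crowd Workers of Hidden Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much information a one-shot allocation of binary tasks delivers when workers' individual error probabilities are hidden. Task values are independent and equiprobable. Workers are independent, and their error probabilities, possibly task-dependent, follow arbitrary known priors supported on $[0,1/2]$. The mutual information is then neither additive over tasks nor submodular in the assignments. We prove that: i) for every allocation, it lies between one half of a cut-set bound and the bound itself, where the bound involves only single-worker entropies; ii) if every set of tasks receives $\lambda$ bits per task in the cut-set sense, the maximum a-posteriori rule has average error probability at most $0.6\cdot 2^{-\lambda/5}$; iii) with a fixed number of task groups and finitely supported priors, a randomized polynomial-time algorithm obtains, in expectation, a fraction $1/2-\epsilon$ of the optimal information. Optimizing on average reputations can instead yield an arbitrarily small fraction. The bounds in i) and ii) fail if malicious workers are allowed.

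## I. Introduction

A requester on a microtask platform pays several unreliable workers to answer each question, and must decide who answers what. Tarable, Nordio, Leonardi and Ajmone Marsan [1] proposed to choose the allocation that maximizes the mutual information between answers and task values. When every error probability is known, this objective is a sum over tasks and is submodular, so a greedy algorithm obtains half of the optimum.

A reputation, however, describes a class of workers, and experts and spammers may share a class. In this case [1] regards the true mutual information as uncomputable, and replaces each error probability by its class average. This discards an effect that joint decoders exploit: all the answers of a worker depend on the same hidden reliability.

We ask what the true mutual information is. Can it be estimated by examining workers one at a time, whatever the allocation graph? And can it still be optimized within a constant factor?

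### A. Previous work

Karger, Oh and Shah [2] analyze random regular allocations with $\ell$ workers per task and $r$ tasks per worker. With $q=\mathbb E(1-2p)^2$, their bound requires $q^2(\ell-1)(r-1)>1$, and its exponent is of order $\ell q$ only when $r$ is at least of order $1/q$. Their decoder is efficient, needs no prior and tolerates malicious workers. Ok et al. [3] show that belief propagation is asymptotically optimal on these graphs once $\ell$ exceeds a constant that depends on $r$ and on the prior. The dense limit is studied in [4], and the many-worker error exponent in [5]. Lahouti and Hassibi [6] derive rate-distortion limits for coded queries, with reliabilities either averaged out or disclosed to the decoder. To our knowledge, no earlier result determines the mutual information within a universal factor for arbitrary allocations and priors.

Our main tool is related to Mrs. Gerber's lemma [7], and most closely to its mean-square-error form by Ordentlich and Shayevitz [8]. Their inequality is stronger than ours for i.i.d. noise, but does not cover noise with memory. Bounds on combining memoryless observations can be found in [9]. The cut-set upper bound is a standard argument [10]. The device of including elements independently and differentiating in the inclusion probability is borrowed from submodular optimization [11].

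### B. Our contribution

Under the assumptions of Section II, we obtain the following results.

- The true mutual information of every allocation is within a factor of two of its cut-set value (Proposition III.1).
- When error probabilities do not depend on the task, a worker is well described by the entropy of her error pattern (Proposition III.2). Her average error probability can be arbitrarily misleading (Scenario 2).
- For a fixed number of task groups and finitely supported priors, the guarantee $1/2$ of [1] extends to the true objective, in expectation and up to any $\epsilon>0$ (Proposition IV.1). With unboundedly many groups, a constant-factor guarantee would imply one for Densest $k$-Subgraph (Proposition IV.2).
- Cut-set values give an exponential bound on the optimal error probability, with universal constants, on every allocation graph (Proposition V.1).

## II. System Assumptions

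Let $\mathcal T=\{1,\dots,T\}$ be the set of tasks, whose values $\boldsymbol\tau$ are uniform on $\{\pm1\}^T$. Worker $w\in\{1,\dots,W\}$ has a hidden vector of error probabilities
$$\mathbf p_w=(p_{tw})_{t\in\mathcal T}\in[0,1/2]^T .$$
Its prior, for instance the distribution within her reputation class, is known to the requester. The vectors $\boldsymbol\tau,\mathbf p_1,\dots,\mathbf p_W$ are independent. The entries of one $\mathbf p_w$ may be arbitrarily dependent.

An allocation $\mathcal G$ gives a set $\mathcal N_w\subseteq\mathcal T$ to each worker before any answer is seen. As in [1], it is *feasible* if $|\mathcal N_w|\le r_w$ for all $w$ and $\sum_w|\mathcal N_w|\le C$.

For $t\in\mathcal N_w$, the answer is $a_{tw}=\tau_tz_{tw}$. Given the task values and the hidden vectors, the signs $z_{tw}$ are independent, and $z_{tw}=-1$ with probability $p_{tw}$. For $t\notin\mathcal N_w$, we let $z_{tw}$ be an independent fair sign and again set $a_{tw}=\tau_tz_{tw}$. These dummy answers carry no information. We write $\mathbf a_w$ and $\mathbf z_w$ for the vectors of worker $w$, and $\mathbf A$ for all the answers.

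Information is measured in bits, $H_b$ is the binary entropy function, and $(x)_+=\max\{x,0\}$.

**Remark 1.** Call a random vector $\mathbf Z\in\{\pm1\}^T$ *honest* if
$$\mathbb E[Z_t\mid Z_s,\ s\ne t]\ge0\quad\text{for every }t. \tag{1}$$
Each $\mathbf z_w$ is honest, since for an assigned task the left side is a conditional mean of $1-2p_{tw}$. Propositions III.1 and V.1 use no other property of its law.

**Remark 2.** We also allow *randomized allocations*, in which the sets $\mathcal N_w$ are drawn independently of one another, of $\boldsymbol\tau$ and of the hidden vectors. The observation $\mathbf a_w$ then includes $\mathcal N_w$, and entropies of $\mathbf z_w$ are conditioned on $\mathcal N_w$. Mutual information and error probability are thus averaged over the draw.

## III. Problem Formulation

### A. Overall mutual information

The objective is $\Phi(\mathcal G)=I(\boldsymbol\tau;\mathbf A)$, and $\Phi^{\rm opt}$ denotes its maximum over feasible allocations. A lone worker delivers $T-H(\mathbf z_w)$ bits. If her errors on two tasks are dependent, the two answers together are worth more than the sum of their separate values. Hence $\Phi$ is not submodular in the individual assignments.

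### B. The cut-set value

For $\mathcal S\subseteq\mathcal T$, let
$$f_w(\mathcal S)=I(\boldsymbol\tau_{\mathcal S};\mathbf a_w\mid\boldsymbol\tau_{\mathcal S^c})=|\mathcal S|-H(\mathbf z_{\mathcal S,w}\mid \mathbf z_{\mathcal S^c,w}). \tag{2}$$
This is what worker $w$ alone reveals about $\mathcal S$ when the other tasks are already solved. For $\lambda>0$, define
$$\Psi_\lambda(\mathcal G)=\min_{\mathcal S\subseteq\mathcal T}\Big\{\lambda|\mathcal S^c|+\sum_wf_w(\mathcal S)\Big\}. \tag{3}$$
We call $\Psi_1$ the *cut-set value*. Note that $\Psi_\lambda\le\lambda T$, with equality exactly when $\sum_wf_w(\mathcal S)\ge\lambda|\mathcal S|$ for every $\mathcal S$.

**Proposition III.1 (Tightness of the cut-set bound).** *For every allocation, deterministic or randomized, and every $\lambda>0$,*
$$\frac{\Psi_\lambda(\mathcal G)}{1+\lambda}\le\Phi(\mathcal G)\le\Psi_1(\mathcal G).$$
*In particular, $\tfrac12\Psi_1\le\Phi\le\Psi_1$.*

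The proof is in Appendix B. The obstacle to the lower bound is that different workers could all reveal the same joint property of the tasks, as malicious workers do in Scenario 4. Appendix A shows that honesty limits this overlap.

### C. Effective reputation

Suppose that $p_{tw}=p_w$ for all $t$. Let $z_1,\dots,z_d$ be the signs of worker $w$ on $d$ assigned tasks. Her *effective reputation* at load $d$ is
$$\kappa_w(d)=1-\frac{H(z_1,\dots,z_d)}{d}=1-\mathbb EH_b(p_w)-\frac{I(p_w;z_1,\dots,z_d)}{d}. \tag{4}$$
At $d=1$ it equals $1-H_b(\mathbb Ep_w)$, the value used in [1]. The number of errors is sufficient for $p_w$, so the last term is at most $\log_2(d+1)/d$. Thus $\kappa_w(d)$ tends to the oracle value $1-\mathbb EH_b(p_w)$.

**Proposition III.2.** *Let $p_{tw}=p_w$ for all $t,w$. For a deterministic allocation, put*
$$y_t=\sum_{w:\,t\in\mathcal N_w}\kappa_w(|\mathcal N_w|),\qquad y=\min_ty_t,\qquad \bar y=\frac1T\sum_ty_t .$$
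*If $y>0$, then $\Psi_y=yT$ and*
$$\frac{y}{1+y}\le\frac{\Phi}{T}\le\frac{\Psi_1}{T}\le\min\{1,\bar y\}.$$

*Proof:* Let $d=|\mathcal N_w|\ge1$. By exchangeability, $f_w(\mathcal S)$ depends only on $j=|\mathcal S\cap\mathcal N_w|$. Its $j$-th increment is one minus the entropy of a sign given $d-j$ others, so it is concave in $j$. Hence $f_w(\mathcal S)\ge j\kappa_w(d)$, with equality at $j=d$. Summing over workers gives $\sum_wf_w(\mathcal S)\ge y|\mathcal S|$, so $\Psi_y=yT$. The cuts $\emptyset$ and $\mathcal T$ give $\Psi_1\le T\min\{1,\bar y\}$. Now apply Proposition III.1 with $\lambda=y$. ∎

Therefore, among allocations in which every task has $y_t=y$, the choice of graph changes the information by a factor of at most $1+\min\{y,1/y\}$.

## IV. Allocation Strategies

### A. A fixed number of task groups

Suppose that tasks form groups $\mathcal T_1,\dots,\mathcal T_m$, and that each $\mathbf p_w$ is constant on every group. The experiments of [1] use one or two groups. The *profile* of worker $w$ is $\mathbf n_w=(|\mathcal N_w\cap\mathcal T_j|)_{j\le m}$.

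For $\mathcal U\subseteq\{1,\dots,m\}$, put $\mathcal T_{\mathcal U}=\bigcup_{j\in\mathcal U}\mathcal T_j$. The value $f_w(\mathcal T_{\mathcal U})$ depends on $\mathcal N_w$ only through the profile, and we denote it by $\varphi_w(\mathbf n_w,\mathcal U)$. The algorithm has two steps.

1. By dynamic programming, choose feasible profiles that approximately maximize
$$\Upsilon(\mathbf n_1,\dots,\mathbf n_W)=\min_{\mathcal U}\Big\{T-|\mathcal T_{\mathcal U}|+\sum_w\varphi_w(\mathbf n_w,\mathcal U)\Big\}. \tag{5}$$
2. Independently for each worker, draw $\mathcal N_w$ uniformly among the sets with profile $\mathbf n_w$.

We count arithmetic operations, roundings and logarithms at unit cost.

**Proposition IV.1.** *Fix $m$, and let the priors have explicitly listed finite supports. For $0<\epsilon<1$, the algorithm can be run in time polynomial in $T$, $W$, $1/\epsilon$ and the support sizes. Its output is always feasible and has expected mutual information at least $\frac{1-\epsilon}{2}\Phi^{\rm opt}$. For $m=1$, the ratio $1/2$ is achieved in polynomial time.*

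The proof is in Appendix C. In the same setting, (3) minimizes a submodular function that can be evaluated in polynomial time. Submodular minimization takes polynomially many evaluations and operations [12], so the information of any given allocation can also be estimated deterministically within a factor of two.

### B. Arbitrarily many groups

Densest $k$-Subgraph asks for $k$ vertices of a graph that span the most edges. Under the exponential time hypothesis, it has no deterministic polynomial-time constant-factor approximation [13].

**Proposition IV.2.** *If $m$ is part of the input, a polynomial-time algorithm that finds an allocation within a constant factor of $\Phi^{\rm opt}$ yields a polynomial-time constant-factor approximation for Densest $k$-Subgraph. This holds even for one worker with a finitely supported prior.*

The proof is in Appendix D.

## V. Decision Rule

We consider the maximum a-posteriori (MAP) rule that decides each task from all of $\mathbf A$, using the priors. Let $P_e$ be its error probability, averaged over tasks. We make no claim that this rule can be evaluated efficiently.

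**Proposition V.1.** *For every allocation and every $\lambda>0$, put $\delta=1-\Psi_\lambda/(\lambda T)$. Then*
$$P_e\le0.6\left[\delta+(1-\delta)2^{-\lambda/5}\right],\qquad H_b(P_e)\ge1-\frac{\Psi_1}{T}.$$
*In the setting of Proposition III.2, this gives $P_e\le0.6\cdot2^{-y/5}$ and $H_b(P_e)\ge1-\bar y$.*

The proof is in Appendix B. In that setting, decisions are nearly random when $\bar y\ll1$ and reliable when $y\gg1$, regardless of short cycles or expansion in the graph.

## VI. Results

### A. Scenario 1: hammers and spammers

Let $p_w=0$ with probability $q$, and $p_w=1/2$ otherwise. By (4) and $H_b(q)\le q\log_2(e/q)$,
$$\kappa_w(d)\ge q-\frac{H_b(q)}{d}\ge\frac q2\qquad\text{for }d\ge2\log_2(e/q). \tag{6}$$
Consider any allocation in which all employed workers have at least this load and every task has at least $\ell$ answers. Then
$$P_e\le0.6\cdot2^{-\ell q/10}.$$
For MAP decisions in this model, an exponent of order $\ell q$ thus needs only a load logarithmic in $1/q$, on every graph. The guarantee in [2] needs a load of order $1/q$ and a random graph.

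### B. Scenario 2: misleading averages

Take $0<q<1/2$, two workers, and $T=C=r_1=r_2=\lceil2\log_2(e/q)\rceil$. Worker 1 has known error probability $1/2-q$. Worker 2 is as in Scenario 1, so her average error probability, $1/2-q/2$, is worse.

The objective of [1], computed from averages, is at most the sum of the capacities of the individual answers. Its unique maximizer therefore gives all tasks to worker 1. This delivers $T[1-H_b(1/2-q)]\le4q^2T$ bits. By (6), giving all tasks to worker 2 delivers at least $qT/2$ bits. Even exact optimization on averages thus obtains at most a fraction $8q$ of the optimum.

### C. Scenario 3: weak workers of known reliability

Give one task to $\lceil y/(1-H_b(p))\rceil$ workers with known error probability $p$, and let $p\to1/2$. By the central limit theorem, the log-likelihood ratio converges to that of a binary-input Gaussian channel with signal-to-noise ratio $2y\ln2$.

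For $y=1$ we have $\Psi_1=1$, while the limiting information is numerically $0.596$. For large $y$, the limiting error probability is $2^{-y-O(\log y)}$. Hence the constant $1/2$ in Proposition III.1 cannot be raised to $0.6$, and the constant $1/5$ in Proposition V.1 cannot be raised above $1$.

### D. Scenario 4: malicious workers

Drop the assumption $p_{tw}\le1/2$. Let $W\ge T\ge2$, give all tasks to every worker, and let $\mathbf p_w$ be uniform over the even-weight vectors of $\{0,1\}^T$. Every worker reveals exactly $\prod_t\tau_t$, so $\Phi=1$ and $P_e=1/2$.

However, $f_w(\mathcal S)=1$ for all nonempty $\mathcal S$, so $\Psi_\lambda=\lambda T$ whenever $\lambda\le W/T$. Without honesty, neither the lower bound on $\Phi$ nor the exponential bound on $P_e$ holds with any universal constants.

## VII. Concluding Remarks

For independent non-malicious workers, single-worker entropies determine the information of any one-shot allocation within a factor of two. They also bound the MAP error probability and, for a fixed number of task groups, lead to a constant-factor allocation algorithm.

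Two questions remain open. The first is whether Scenario 3 is extremal, which would raise $1/2$ to about $0.596$. The second is whether an efficient decoder can match Proposition V.1 on every graph.

## Appendix A: Two Inequalities for a Single Worker

Let $J(\theta)=1-H_b(\frac{1-\theta}2)$ on $[-1,1]$. For a random sign $X$ and an observation $Y$, put $\theta=\mathbb E[X|Y]$. Then $H(X|Y)=1-\mathbb EJ(\theta)$. The Bhattacharyya parameter is
$$B(X|Y)=\mathbb E\sqrt{1-\theta^2}=2\sum_y\sqrt{\mathbb P(X=1,Y=y)\,\mathbb P(X=-1,Y=y)}.$$
By concavity, further conditioning cannot increase $B$. The MAP error probability is at most $B/2$. We also use the standard inequalities
$$(\ln2)\,[1-H(X|Y)]\le1-B(X|Y)\le1-H(X|Y). \tag{7}$$

To check (7), let $K(\theta)=1-\sqrt{1-\theta^2}$. Both $J$ and $K$ vanish at $0$ together with their first derivatives, and
$$J''=\frac1{(1-\theta^2)\ln2},\qquad K''=\frac1{(1-\theta^2)^{3/2}}.$$
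This gives $J\ln2\le K$. On $[0,1]$, the function $J-K$ is first convex and then concave, and it vanishes at $1$. It is therefore nonnegative.

Taylor's formula gives
$$J(\theta)=\theta^2g(\theta),\qquad g(\theta)=\frac1{\ln2}\int_0^1\frac{1-s}{1-s^2\theta^2}\,ds. \tag{8}$$
The function $g$ increases with $|\theta|$. Moreover, $\zeta^2g(\theta)$ is jointly convex in $(\zeta,\theta)$. Indeed, $\zeta^2/v$ is jointly convex and nonincreasing in $v>0$, and $v=1-s^2\theta^2$ is concave.

In both lemmas below, $\mathbf X\in\{\pm1\}^T$ and $Y$ have an arbitrary joint law, and $\mathbf Z$ is honest and independent of $(\mathbf X,Y)$. Put
$$V_k=X_kZ_k,\qquad x_k=1-H(Z_k|\mathbf Z_{>k}),\qquad \vartheta_k=\mathbb E[Z_k|\mathbf Z_{\ne k}]\ge0 .$$

**Lemma A.1.**
$$I(\mathbf X;\mathbf V|Y)\ge\sum_kx_k\,B(X_k|\mathbf X_{<k},Y)^2\ge\sum_kx_k\,H(X_k|\mathbf X_{<k},Y)^2 .$$

*Proof:* The second inequality follows from (7). For the first, it suffices to treat constant $Y$, since we can then average over $Y$ using convexity of the square.

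Let $O_k=(\mathbf V_{<k},\mathbf Z_{>k})$. Replacing $Z_k$ by $V_k$ one coordinate at a time gives
$$I(\mathbf X;\mathbf V)=H(\mathbf V)-H(\mathbf Z)=\sum_k\big[H(V_k|O_k)-H(Z_k|O_k)\big]. \tag{9}$$
Fix $k$, and put $\xi=\mathbb E[X_k|\mathbf X_{<k}]$. The variable $O_k$ is a function of $(\mathbf X_{<k},\mathbf Z_{\ne k})$. Given this pair, $X_k$ and $Z_k$ are independent, with means $\xi$ and $\vartheta_k$. Therefore
$$\theta:=\mathbb E[Z_k|O_k]=\mathbb E[\vartheta_k|O_k],\qquad\eta:=\mathbb E[V_k|O_k]=\mathbb E[\vartheta_k\xi|O_k].$$
Define $\zeta=\mathbb E[\vartheta_k\sqrt{1-\xi^2}\mid O_k]$. Because $\vartheta_k\ge0$, the planar vector $\vartheta_k(\xi,\sqrt{1-\xi^2})$ has length $\vartheta_k$. The triangle inequality then gives $\eta^2+\zeta^2\le\theta^2$. By (8), the $k$-th term of (9) is
$$\mathbb E[J(\theta)-J(\eta)]\ge\mathbb E[(\theta^2-\eta^2)g(\theta)]\ge\mathbb E[\zeta^2g(\theta)].$$

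Let $\theta_0=\mathbb E[Z_k|\mathbf Z_{>k}]$ and $b=B(X_k|\mathbf X_{<k})$. Since $O_k$ contains $\mathbf Z_{>k}$ and $\xi$ is independent of $\mathbf Z$,
$$\mathbb E[\theta|\mathbf Z_{>k}]=\theta_0,\qquad\mathbb E[\zeta|\mathbf Z_{>k}]=b\,\theta_0 .$$
Jensen's inequality, conditionally on $\mathbf Z_{>k}$, yields $\mathbb E[\zeta^2g(\theta)]\ge b^2\,\mathbb EJ(\theta_0)=b^2x_k$. ∎

**Lemma A.2.** *With $c=(\ln2)/4$,*
$$\sum_k\big[B(X_k|Y)-B(X_k|Y,\mathbf V)\big]+c\,I(\mathbf X;\mathbf V|Y)\ge c\sum_kx_kB(X_k|Y).$$

*Proof:* Both sides are averages over $Y$, so assume that $Y$ is constant. Let $\iota_k=I(\mathbf X;V_k|\mathbf V_{>k})\ge0$. Then
$$\sum_k\iota_k=I(\mathbf X;\mathbf V),\qquad1-H(V_k|\mathbf V_{>k})=x_k-\iota_k .$$
We show that
$$B(X_k)-B(X_k|\mathbf V)\ge c\,B(X_k)(x_k-\iota_k). \tag{10}$$
Since $B(X_k)\le1$, summing (10) proves the lemma.

If $X_k$ is deterministic, (10) is trivial. Otherwise, let $P_\sigma(v,o)$ be the law of $(V_k,\mathbf V_{>k})$ given $X_k=\sigma$. Then
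$$B(X_k|\mathbf V)\le B(X_k|\mathbf V_{\ge k})=\rho\,B(X_k),\qquad\rho=\sum_{v,o}\sqrt{P_+(v,o)P_-(v,o)} .$$
By honesty, $\mathbb E[Z_k|X_k,\mathbf V_{>k}]=\mathbb E[\vartheta_k|X_k,\mathbf V_{>k}]\ge0$. Hence
$$\Delta_\sigma(o):=\sqrt{P_\sigma(\sigma,o)}-\sqrt{P_\sigma(-\sigma,o)}\ge0 .$$
Put $e_v(o)=\sqrt{P_+(v,o)}-\sqrt{P_-(v,o)}$, so that $e_+-e_-=\Delta_++\Delta_-$. Then
$$1-\rho=\frac12\sum_o(e_+^2+e_-^2)\ge\frac14\sum_o(\Delta_++\Delta_-)^2\ge\frac14\sum_{\sigma,o}\Delta_\sigma^2 .$$
By (7),
$$\sum_o\Delta_\sigma^2=1-B(V_k|\mathbf V_{>k},X_k=\sigma)\ge(\ln2)\big[1-H(V_k|\mathbf V_{>k},X_k=\sigma)\big].$$
The brackets for $\sigma=\pm1$ are nonnegative, so their sum is at least their average under the law of $X_k$. Thus
$$1-\rho\ge c\,[1-H(V_k|\mathbf V_{>k},X_k)]\ge c\,[1-H(V_k|\mathbf V_{>k})]=c\,(x_k-\iota_k),$$
which gives (10). ∎

## Appendix B: Proofs of Propositions III.1 and V.1

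### A. Summing over workers

For an ordering $t_1,\dots,t_T$ of the tasks, put $\mathcal S_k=\{t_1,\dots,t_k\}$. By (2),
$$x_{kw}:=f_w(\mathcal S_k)-f_w(\mathcal S_{k-1})=1-H(z_{t_kw}\mid z_{t_{k+1}w},\dots,z_{t_Tw})\ge0 .$$
These are the coefficients of Appendix A for worker $w$. For a randomized allocation, we apply the lemmas for each value of $\mathcal N_w$ and average. This is valid because their lower bounds are linear in the coefficients and $\mathcal N_w$ is independent of the task values and of the other workers.

**Lemma B.1.** *Let $1\ge u_1\ge\dots\ge u_T\ge0$ and $D=\Psi_\lambda-\lambda\sum_k(1-u_k)$. Then*
$$\sum_{k,w}x_{kw}u_k\ge D,\qquad\Psi_\lambda\sum_{k,w}x_{kw}u_k^2\ge(D)_+^2 .$$

*Proof:* For $v\in[0,1]$, let $n(v)=|\{k:u_k>v\}|$. By (3),
$$F(v):=\sum_{k,w}x_{kw}\mathbf 1\{u_k>v\}=\sum_wf_w(\mathcal S_{n(v)})\ge F_0(v):=\big(\Psi_\lambda-\lambda(T-n(v))\big)_+ .$$
Let $G(v)=\int_0^vF_0$. Then $G(v)\le v\Psi_\lambda$ and $G(1)\ge(D)_+$. The first expression in the lemma equals $\int_0^1F\ge G(1)$. The second equals
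$$\Psi_\lambda\int_0^12vF(v)\,dv\ge\int_0^12G(v)F_0(v)\,dv=G(1)^2 .\qquad∎$$

For a set $\mathcal R$ of workers, let $\mathbf A_{\mathcal R}$ denote their answers. Let $\mathcal R_s$ contain each worker independently with probability $s$. For any set function $\Gamma$, differentiating the product measure gives
$$\frac{d}{ds}\mathbb E\,\Gamma(\mathcal R_s)=\mathbb E\sum_w\big[\Gamma(\mathcal R_s\cup\{w\})-\Gamma(\mathcal R_s\setminus\{w\})\big]. \tag{11}$$

### B. Proof of Proposition III.1

The vectors $\mathbf a_w$ are conditionally independent given $\boldsymbol\tau$. Hence, for every $\mathcal S$,
$$\Phi=I(\boldsymbol\tau_{\mathcal S^c};\mathbf A)+I(\boldsymbol\tau_{\mathcal S};\mathbf A|\boldsymbol\tau_{\mathcal S^c})\le|\mathcal S^c|+\sum_wf_w(\mathcal S).$$
This is the upper bound.

For the lower bound, assume $\Psi_\lambda>0$ and let $\Gamma(\mathcal R)=I(\boldsymbol\tau;\mathbf A_{\mathcal R})$. Fix $\mathcal R$. Order the tasks greedily, choosing $t_k$ among the remaining tasks to maximize
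$$u_k=H(\tau_{t_k}\mid\boldsymbol\tau_{\mathcal S_{k-1}},\mathbf A_{\mathcal R}).$$
The $u_k$ are nonincreasing, since conditioning reduces entropy. By the chain rule, $\sum_k(1-u_k)=\Gamma(\mathcal R)$.

For each $w$, apply Lemma A.1 in this order, with $\mathbf X=\boldsymbol\tau$, $\mathbf Z=\mathbf z_w$ and $Y=\mathbf A_{\mathcal R\setminus\{w\}}$. Removing $\mathbf a_w$ from the conditioning can only increase the entropies $u_k$, so
$$\Gamma(\mathcal R\cup\{w\})-\Gamma(\mathcal R\setminus\{w\})\ge\sum_kx_{kw}u_k^2 .$$
By Lemma B.1, the sum over $w$ is at least $(\Psi_\lambda-\lambda\Gamma(\mathcal R))_+^2/\Psi_\lambda$.

Put $\gamma(s)=1-\lambda\,\mathbb E\Gamma(\mathcal R_s)/\Psi_\lambda$. Equation (11) and Jensen's inequality give
$$\gamma'\le-\lambda(\gamma)_+^2,\qquad\gamma(0)=1 .$$
If $\gamma(1)>0$, then $\gamma$ is positive on $[0,1]$ and $(1/\gamma)'\ge\lambda$. So $\gamma(1)\le1/(1+\lambda)$ in every case. Since $\mathcal R_1$ contains all workers, this says $\Phi\ge\Psi_\lambda/(1+\lambda)$. ∎

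### C. Proof of Proposition V.1

Now let
$$\Gamma(\mathcal R)=\sum_tB(\tau_t|\mathbf A_{\mathcal R})+c\,H(\boldsymbol\tau|\mathbf A_{\mathcal R}).$$
Fix $\mathcal R$, and order the tasks so that $u_k=B(\tau_{t_k}|\mathbf A_{\mathcal R})$ is nonincreasing. Subadditivity of entropy and (7) give $\Gamma(\mathcal R)\le(1+c)\sum_ku_k$.

Apply Lemma A.2 with $Y=\mathbf A_{\mathcal R\setminus\{w\}}$, use $B(\tau_{t_k}|Y)\ge u_k$, and then apply Lemma B.1:
$$\sum_w\big[\Gamma(\mathcal R\setminus\{w\})-\Gamma(\mathcal R\cup\{w\})\big]\ge c\sum_{k,w}x_{kw}u_k\ge c\lambda\Big[\frac{\Gamma(\mathcal R)}{1+c}-\delta T\Big].$$
By (11), the function $\gamma(s)=\mathbb E\Gamma(\mathcal R_s)/((1+c)T)$ satisfies
$$\gamma'\le-\frac{c\lambda}{1+c}(\gamma-\delta),\qquad\gamma(0)=1 .$$
Therefore $\gamma(1)\le\delta+(1-\delta)2^{-\lambda/(4+\ln2)}$. Also,
$$P_e\le\frac1{2T}\sum_tB(\tau_t|\mathbf A)\le\frac{1+c}2\,\gamma(1).$$
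The upper bound follows from $(1+c)/2<0.6$ and $4+\ln2<5$.

Finally, Fano's inequality and the concavity of $H_b$ give
$$T\,H_b(P_e)\ge\sum_tH(\tau_t|\mathbf A)\ge T-\Phi\ge T-\Psi_1 .\qquad∎$$

## Appendix C: Proof of Proposition IV.1

Let $\Upsilon^*$ be the maximum of (5) over feasible profiles. Every allocation has $\Phi\le\Psi_1\le\Upsilon$, so $\Phi^{\rm opt}\le\Upsilon^*$.

Consider the randomized allocation of step 2. By (2) and the submodularity of entropy, the function $|\mathcal S^c|+\sum_wf_w(\mathcal S)$ is submodular. Its minimizers are therefore closed under union, and there is a largest one. The function is also invariant under permutations within groups, so this largest minimizer is a union of groups. Hence $\Psi_1=\Upsilon$, and the expected information is at least $\Upsilon/2$ by Proposition III.1.

It remains to implement step 1. A worker has at most $(T+1)^m$ profiles. The probability of her error pattern depends only on the number of errors in each group. Each entropy needed for $\varphi_w$ is thus a sum over at most $(T+1)^m$ count vectors, and is computable in polynomial time.

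Let $v_0\le\Phi^{\rm opt}$ be the largest information delivered by a feasible allocation that uses one worker. All values $\varphi_w$ for feasible profiles lie in $[0,v_0]$, and we may assume $v_0>0$. Round them down to multiples of $\epsilon v_0/W$. This changes (5) by at most $\epsilon v_0$, and each of its $2^m$ sums now takes at most $W^2/\epsilon+1$ values.

Process the workers in turn. Store one choice of profiles for every attainable combination of total cost and rounded partial sums. Since the cost is at most $TW$, the table has polynomial size. Among the final entries of cost at most $C$, the one with the best rounded objective satisfies
$$\Upsilon\ge\Upsilon^*-\epsilon v_0\ge(1-\epsilon)\Phi^{\rm opt}.$$

For $m=1$, (5) equals $\min\{T,\sum_wn_w\kappa_w(n_w)\}$, where unused workers contribute zero. Dynamic programming over the total cost maximizes this exactly. ∎

## Appendix D: Proof of Proposition IV.2

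Take a simple graph with $n$ vertices and $M\ge1$ edges. Let $2\le k\le n$, and let $e^*\ge1$ be the largest number of edges spanned by $k$ vertices. Put $L=\lceil6\log_2n\rceil+2$ and $\beta=4^{-L}/M$.

Create a group of $L$ tasks for each vertex, and one worker with $r_1=C=kL$. For each edge, with probability $\beta$ she is a hammer on the two corresponding groups and a spammer elsewhere. With the remaining probability she is a spammer everywhere.

Suppose she receives $n_v$ tasks from group $v$. Relative to the uniform law, her signs have density $1+\phi$, where
$$\phi=\beta\sum_{\text{edges }uv}\Big(2^{n_u+n_v}\,\mathbf 1\{\text{no error on the assigned tasks of }u,v\}-1\Big).$$
We have $|\phi|\le1$. Under the uniform law, $\mathbb E\phi=0$, and Parseval's identity gives $\mathbb E\phi^2=\beta^2Q$, where
$$Q=\sum_v\deg(v)^2(2^{n_v}-1)+\sum_{\text{edges }uv}(2^{n_u}-1)(2^{n_v}-1).$$
Moreover, $\Phi\ln2=\mathbb E[(1+\phi)\ln(1+\phi)]$. Since $x^2/3\le(1+x)\ln(1+x)-x\le x^2$ on $[-1,1]$,
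$$\beta^2Q/3\le\Phi\ln2\le\beta^2Q .$$

Assigning all the tasks of an optimal vertex set gives $Q\ge4^Le^*/2$. Conversely, for any feasible allocation, the set $\mathcal V=\{v:n_v>L/2\}$ has fewer than $2k$ vertices. If it spans $e(\mathcal V)$ edges, then
$$Q\le4^Le(\mathcal V)+n^32^L+n^22^{3L/2}\le4^L\big(e(\mathcal V)+1/n\big).$$
An allocation with $\Phi\ge\alpha\Phi^{\rm opt}$ therefore has $e(\mathcal V)\ge\alpha e^*/6-1/n$. This is at least $\alpha e^*/12$ when $n\ge12/\alpha$, and smaller graphs can be solved exhaustively.

If $|\mathcal V|\le k$, add arbitrary vertices until there are $k$. Otherwise, repeatedly delete a vertex of minimum degree in the induced subgraph until $k$ remain. The edge density never decreases, so at least a fraction $\binom k2/\binom{2k}2\ge1/6$ of the edges survives. This gives an $\alpha/72$-approximation. ∎

## References

[1] A. Tarable, A. Nordio, E. Leonardi and M. Ajmone Marsan, "The importance of worker reputation information in microtask-based crowd work systems," arXiv:1605.08261, 2016.

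[2] D. R. Karger, S. Oh and D. Shah, "Budget-optimal task allocation for reliable crowdsourcing systems," *Operations Research*, vol. 62, 2014.

[3] J. Ok, S. Oh, J. Shin and Y. Yi, "Optimal inference in crowdsourced classification via belief propagation," arXiv:1602.03619.

[4] C. Schmidt and L. Zdeborová, "Dense limit of the Dawid–Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms," arXiv:1803.04924.

[5] C. Gao, Y. Lu and D. Zhou, "Exact exponent in optimal rates for crowdsourcing," arXiv:1605.07696.

[6] F. Lahouti and B. Hassibi, "Fundamental limits of budget-fidelity trade-off in label crowdsourcing," in *Proc. NIPS*, 2016.

[7] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[8] O. Ordentlich and O. Shayevitz, "Minimum MS. E. Gerber's lemma," arXiv:1506.00253.

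[9] U. Erez, O. Ordentlich and S. Shamai, "Lower bounds on mutual information for linear codes transmitted over binary input channels, and for information combining," arXiv:2401.14710.

[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[11] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[12] S. Iwata, L. Fleischer and S. Fujishige, "A combinatorial strongly polynomial algorithm for minimizing submodular functions," *J. ACM*, vol. 48, 2001.

[13] P. Manurangsi, "Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph," in *Proc. STOC*, 2017.
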